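# Sharp Thresholds for Estimating Graphlet Statistics from Consecutive Random Walk Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The concentrations of $k$-node graphlets are often estimated by running a random walk on the connected $d$-node subgraphs of a network and examining windows of $k-d+1$ consecutive states. A small $d$ makes the walk cheaper, but some graphlets may then never be sampled. We determine when this happens and when it can be repaired. The standard estimator is consistent on all graphs exactly when $k\le 3d$. An estimator that uses every neighbor list in a window is consistent for $k\le 3d+12$, and for $k\ge 3d+13$ no window estimator is. More generally, we characterize the linear graphlet statistics that windows of any given length determine, and we give an exact formula for the shortest window that determines all concentrations. Finally, we show that approximate estimation breaks down at $k=3d+\Theta(\log d)$. Below this range, the standard estimator has vanishing bias on every large graph. Above it, two graphs can have identically distributed windows and almost disjoint graphlet distributions.

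## 1. Introduction

Graphlets are the small connected induced subgraphs of a network. Their relative frequencies, called concentrations, are a standard summary of local structure. When a network can only be crawled, they are usually estimated by random walks. In the framework of Chen, Li, Wang and Lui [5], the states of the walk are connected sets of $d$ nodes, and $k-d+1$ consecutive states yield a sample whenever they contain $k$ distinct nodes. The framework allows any $d<k$, and the experiments in [5] favor small $d$ in both speed and accuracy.

**Research Problem.** A small $d$ creates blind spots. For example, four consecutive nodes of a walk never form a 3-star. This is noted in [5], where a footnote proposes to recover the missing count from the linear equations between induced and non-induced counts. We ask how far such repairs can go. *For which $k$ and $d$ do consecutive steps of the walk contain enough information to determine the $k$-node graphlet concentrations?*

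**Challenges.** A graphlet that is never sampled may still be inferred from degrees, from neighbor lists, or from the windows that are normally discarded. An impossibility proof must rule out all of these at once. It is also possible that the missed graphlets are too rare to matter. To decide this, we have to bound their concentration in arbitrary graphs, with no assumption on the degrees.

### 1.1 Related Works and Existing Problems

Walks on subgraphs were used by Bhuiyan et al. [1] and by Wang et al. [12], whose pairwise method is the case $d=k-1$. The framework of [5] extends that method to all $d<k$ and tabulates its sampling coefficients for $k\le5$.

The closest work to our estimator is that of Chen and Lui [6], who walk on the network itself and also use the neighbors of visited nodes. Our estimator combines their idea with the linear equations suggested in [5]. To our knowledge, the range in which either idea works has not been determined, and no matching lower bound was known.

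Waddling [8] and lifting [10] reach all graphlets by exploring nodes off the walk. Bressan [3] gives nearly tight bounds on the mixing time of the subgraph walk. These results do not say what a window of the walk determines. In graph learning, Micali and Zhu [9] reconstruct neighborhoods from anonymous walks, and Tönshoff et al. [11] compare walk windows with the Weisfeiler–Leman hierarchy. Both concern $d=1$ and do not observe neighbor lists.

We use the bound on path eccentricity of Gómez and Gutiérrez [7] and a standard fact on spanning trees with nonadjacent leaves (see [2]). Our indistinguishable graphs come from a parity construction in the spirit of Cai, Fürer and Immerman [4].

### 1.2 Our Contributions

**Blind graphlets.** The framework samples a graphlet exactly when the graphlet has a path within distance $d-1$ of all its nodes (Theorem 3).

**Optimal repair.** We give an estimator for every linear graphlet statistic that windows of a given length determine (Theorem 4). We then find the shortest window that determines all concentrations, for every $k$ and $d$ (Theorem 6).

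**Size of the bias.** We locate the point where approximate estimation fails (Theorems 8 and 9).

In summary, for the window length $k-d+1$ used in [5]:

- The standard estimator is consistent if and only if $k\le3d$.
- Some window estimator is consistent if and only if $k\le3d+12$.
- As $d$ grows, the bias of the standard estimator on large graphs vanishes for $k\le3d+\gamma\log_2 d$, and no window estimator has vanishing bias for $k\ge3d+\Gamma\log_2 d$. Here $\gamma$ and $\Gamma$ are positive absolute constants.

Section 2 gives the model. Section 3 treats the standard estimator, Section 4 the optimal repair, and Section 5 approximate estimation. Section 6 concludes. The longer proofs are in the appendix.

## 2. Preliminary

### 2.1 Notations and Definitions

Graphs are finite, simple and undirected. Throughout, $k\ge3$ and $1\le d<k$, and the input graph $G$ is connected and has at least $k$ nodes. A node set is *connected* if it induces a connected subgraph. We write $x^+=\max\{x,0\}$.

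**Graphlets.** Let $\mathcal G^k$ be the set of isomorphism types of connected $k$-node graphs. For $H\in\mathcal G^k$, let $C_H(G)$ be the number of induced copies of $H$ in $G$, and let $N_H(G)$ be the number of all copies. Put $C^k=\sum_HC_H$. The *concentration vector* $c(G)$ has entries $C_H/C^k$, and we compare such vectors in total variation distance. We have
$$N_H(G)=\sum_{H'\in\mathcal G^k}N_H(H')\,C_{H'}(G).\tag{1}$$
If the types are ordered by their number of edges, this system is triangular with unit diagonal. It is therefore invertible.

**Spiders and paths.** The *spider* $S(a_1,\dots,a_L)$ consists of $L$ paths, called legs, of lengths $a_1,\dots,a_L$, that share one endpoint, the center. The other endpoints are the *tips*. The *path eccentricity* $\mathrm{pe}(H)$ is the least $r$ such that some path of $H$ is within distance $r$ of every node.

**Subgraph relationship graph.** The nodes of $G^{(d)}$, called *states*, are the connected $d$-sets of $G$. Two states are adjacent if their union is a connected $(d+1)$-set. Thus $G^{(1)}=G$. The edge set is denoted by $R^{(d)}$. If $G$ is connected, so is $G^{(d)}$ [12, Theorem 3.1].

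### 2.2 Random Walk and Window Estimators

A *window* of length $l\ge1$ is a walk $W=(X_1,\dots,X_l)$ in $G^{(d)}$. It *visits* the set $V(W)=\bigcup_iX_i$, which is connected and has at most $d+l-1$ nodes. It *touches* the edges that have an endpoint in $V(W)$.

**Definition 1.** The *view* of $W$ is the graph formed by all edges that $W$ touches, together with the sequence $(X_1,\dots,X_l)$, up to renaming of nodes.

A view therefore contains the full neighbor list of every visited node. Under the simple random walk on $G^{(d)}$, the stationary probability of $W$ is
$$\pi_e(W)=\frac{\tilde\pi_e(W)}{2|R^{(d)}|},\qquad \tilde\pi_e(W)=\deg(X_1)\prod_{i=1}^{l-1}\frac1{\deg(X_i)},\tag{2}$$
with degrees taken in $G^{(d)}$. The edges incident with a state determine its degree, so $\tilde\pi_e(W)$ is a function of the view.

Let $\mu_G$ be the law of the view under $\pi_e$. By the strong law for finite irreducible Markov chains, the average of any function of the view along the walk converges almost surely to its mean under $\mu_G$.

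**Definition 2.** A *window estimator* is an estimator whose almost sure limit depends on $G$ only through $\mu_G$. It is *consistent* if this limit is $c(G)$ for every $G$. Its *bias* on $G$ is the distance between the limit and $c(G)$.

This class contains all ratios of sample averages of the view, with arbitrary re-weighting.

Two graphs are *indistinguishable* if each view occurs for the same number of windows in both. Since $2|R^{(d)}|=\sum_W\tilde\pi_e(W)$, such graphs have the same $|R^{(d)}|$ and the same law $\mu_G$.

## 3. Blind Spots of the General Framework

### 3.1 Basic Idea

We regard a window as a small connected set that moves through the graph. It is convenient to let this set shrink.

**Definition 3.** A *track* of length $l$ is a sequence $Y_1,\dots,Y_l$ of nonempty connected sets of at most $d$ nodes such that $|Y_{i+1}\setminus Y_i|\le1$ and $Y_i\cup Y_{i+1}$ is connected for all $i<l$.

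Every window is a track. A track remains a track when edges are added or contracted.

**Lemma 1.** *In a connected graph with more than $d$ nodes, the nodes of any track of length $l$ are all visited by some window of length $l$.*

**Proof.** Extend $Y_1$ to a connected $d$-set $X_1$. Suppose that $X_i\supseteq Y_i$ has been chosen. If $Y_{i+1}\subseteq X_i$, put $X_{i+1}=X_i$. Otherwise $X_i\cup Y_{i+1}$ is a connected $(d+1)$-set. Extend $Y_{i+1}$ inside it to a connected $d$-set $X_{i+1}$, which is then adjacent to $X_i$. Finally, delete consecutive repetitions and continue the walk arbitrarily to length $l$. ∎

The next lemma bounds the time needed to sweep a tree. The *height* of a node in a rooted tree is its largest distance to a descendant, with leaves at height zero.

**Lemma 2.**

*(a) Let $T$ be a tree rooted at an end of a path $P$, and let $r$ be the number of nodes outside $P$ of height at least $d-1$. Some track of length at most $\max\{1,|V(T)|-d+1+r\}$ visits all of $T$.*

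*(b) Let $L\ge3$ and $a_1\ge\dots\ge a_L\ge1$. Every track in $S(a_1,\dots,a_L)$ that visits all tips has length at least*
$$\sum_{i}a_i-d+2+\sum_{i\ge3}(a_i-d+1)^+ .$$

The proof is in Appendix A.

### 3.2 Zero Coefficients

Let $\alpha_H$ be the number of windows of length $k-d+1$ in $H$ that visit all $k$ nodes. The *standard estimator* of [5] gives weight $1/(\alpha_H\tilde\pi_e(W))$ to each window whose nodes induce $H$, and then normalizes.

We call $H$ *blind* if $\alpha_H=0$, and we write $b(G)$ for the total concentration of the blind types. The standard estimator converges to $c(G)$ conditioned on the other types, so its bias is $b(G)$. If $b(G)=1$, it receives no samples and we count its bias as one.

**Theorem 3.** *A graphlet $H$ is blind if and only if $\mathrm{pe}(H)\ge d$. The standard estimator is consistent if and only if $k\le3d$.*

**Proof.** Suppose that a path $P$ is within distance $d-1$ of every node. Extend $P$ to a spanning tree that preserves distances to $P$. Lemma 2(a) applies with $r=0$, and Lemma 1 gives $\alpha_H>0$.

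Conversely, suppose that a window of length $l=k-d+1$ visits all of $H$. For $d=1$ it is a Hamilton path, so let $d\ge2$. Every step adds a new node, so each node belongs to the states during a single interval of time. The edges that lie inside states form a connected graph, because consecutive states intersect. Take a path in this graph from a node of $X_1$ to a node of $X_l$. Consecutive nodes of the path have overlapping intervals, so the path meets every state. Each state is a connected $d$-set, and hence $\mathrm{pe}(H)\le d-1$.

Every connected $k$-node graph has $\mathrm{pe}(H)\le(k-1)/3$ [7, Theorem 4], so no type is blind when $k\le3d$. When $k>3d$, a spider with three legs of length at least $d$ is blind. ∎

***Remarks:*** The smallest admissible parameter is $d=\lceil k/3\rceil$. For $k=3,4,5$ this gives the values $1,2,2$ recommended in [5]. The walk on $G^{(2)}$ also works for $k=6$, and it first fails for $k=7$, at $S(2,2,2)$.

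## 4. Improved Estimation

We now allow any window length $l$ and any use of the view.

### 4.1 Unbiased Estimator

**Definition 4.** A window in $H$ *covers* $H$ if it touches every edge of $H$. The *cover length* $\lambda_d(H)$ is the least length of such a window.

**Theorem 4.** *Let $\Phi=\sum_{H\in\mathcal G^k}x_HN_H$ with real coefficients $x_H$.*

*(a) If $\lambda_d(H)\le l$ whenever $x_H\neq0$, then some function of the view has mean $\Phi(G)/(2|R^{(d)}|)$ for every $G$.*

*(b) Otherwise, $\Phi$ takes different values on two indistinguishable connected graphs.*

By (1), every linear combination of induced counts has a unique expression of this form.

**Proof of (a).** Suppose that $\lambda_d(H)\le l$. Let $\beta_H$ be the number of windows of length $l$ that cover $H$. Since windows can be extended, $\beta_H>0$.

For a window $W$ of $G$, let $f_H(W)$ count the subgraphs $F\simeq H$ of $G$ such that $W$ is a window in $F$ and covers $F$. Every such $F$ lies in the view, so $f_H$ is a function of the view. A window in a subgraph of $G$ is also a window in $G$, so double counting gives $\sum_Wf_H(W)=\beta_HN_H$. By (2), the function $f_H/(\beta_H\tilde\pi_e)$ has mean $N_H/(2|R^{(d)}|)$. The claim follows by linearity. ∎

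If every type has cover length at most $l$, we obtain a consistent estimator from the windows $W_1,\dots,W_n$ of the walk. We compute
$$\hat N_H=\frac1n\sum_{s=1}^n\frac{f_H(W_s)}{\beta_H\,\tilde\pi_e(W_s)},\qquad H\in\mathcal G^k,\tag{3}$$
solve (1) with these values, and normalize. The unknown factor $2|R^{(d)}|$ cancels. Only visited nodes are queried.

***Example:*** For $d=l=1$ and the 3-star, $\beta_H=1$ and $f_H(v)=\binom{\deg v}{3}$. This is the familiar repair by degrees. For $d=2$, the blind spider $S(2,2,2)$ is covered by the window formed by its three central edges.

### 4.2 Indistinguishable Graphs

Let $B$ be a connected graph, let $F$ be a nonempty set of its edges, and let $U$ be a node set that meets every component of $B-F$. Put $\Lambda=k+l+d$. For $\sigma\in\{0,1\}$ we build a connected graph $G_\sigma$ as follows.

1. Take one copy of $B-A$, called a *block*, for each $A\subseteq F$ with $|A|\equiv\sigma\pmod 2$.
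2. In each block, attach a path of length $\Lambda$, called a *tether*, to every node of $U$.
3. List the free ends of the tethers block by block, using a fixed order on $U$. Join consecutive ends by paths of length $\Lambda$.

Both graphs have $2^{|F|-1}$ blocks, and they differ only in the edges inside blocks.

**Lemma 5.** *If no track of length $l$ in $B$ touches every edge of $F$, then $G_0$ and $G_1$ are indistinguishable.*

**Proof.** The windows that avoid all blocks are the same in both graphs and have the same views.

Let $W$ meet the block $B-A$. It visits fewer than $\Lambda$ nodes, so its view lies in that block and its tethers. Contracting the tethers turns $W$ into a track in $B$. Hence some edge of $F$ has no endpoint in $V(W)$. Let $e$ be the first such edge in a fixed order.

The same sequence of sets is a window at the block $B-(A\triangle\{e\})$ of the other graph, and it has the same view. The edge $e$ depends only on the sequence, so this correspondence is a bijection. ∎

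**Proof of Theorem 4(b).** Choose $H$ with $x_H\ne0$ and $\lambda_d(H)>l$. Take $B=H$, $F=E(H)$ and $U=V(H)$. By Lemmas 1 and 5, $G_0$ and $G_1$ are indistinguishable.

We pair the connected $k$-node subgraphs in the same way. Those that avoid all blocks are common to both graphs. One that meets a block lies in that block and its tethers. If it omits an edge of $F$, we toggle the first omitted edge in $A$. The only subgraph left unpaired is the intact block $H$ of $G_0$. Thus
$$N_{H'}(G_0)-N_{H'}(G_1)=\mathbf 1\{H'=H\}\qquad\text{for all }H'\in\mathcal G^k,\tag{4}$$
and $\Phi(G_0)-\Phi(G_1)=x_H\neq 0$. ∎

### 4.3 Optimal Window Length

**Theorem 6.** *A consistent window estimator exists if and only if $l\ge l^*(k,d)$, where*
$$l^*(k,d)=\max\left\{k-d,\ \max_{3\le L<k}\left(2k+d-(d+1)L-\Big\lceil\frac{k-1}{L}\Big\rceil-\Big\lceil\frac{k-2}{L}\Big\rceil\right)\right\}.$$
*The inner maximum is omitted for $k=3$. If $l\ge l^*(k,d)$, the estimator obtained from (3) is consistent. If $l<l^*(k,d)$, two indistinguishable connected graphs have different concentration vectors.*

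**Corollary 7.** *For $l=k-d+1$, a consistent window estimator exists if and only if $k\le3d+12$.*

Both proofs are in Appendix B. Table 1 lists some values of $l^*$.

**Table 1: The optimal length $l^*(k,d)$. Bold entries exceed $k-d+1$.**

| $k$ | 5 | 12 | 15 | 16 | 18 | 19 | 21 | 22 |
|---|---|---|---|---|---|---|---|---|
| $d=1$ | 4 | 11 | 15 | **17** | **20** | **21** | **25** | **26** |
| $d=2$ | 3 | 10 | 13 | 15 | 17 | **19** | **22** | **23** |
| $d=3$ | 2 | 9 | 12 | 13 | 15 | 17 | 19 | **21** |

***Example:*** For $d=1$, windows of length $k$ suffice up to $k=15$. At $k=16$, a walk that covers $S(5,5,5)$ must reach depth four on all three legs. This takes $4+8+4$ steps, and hence 17 states.

***Remarks:*** The best possible repair gains twelve nodes over the standard estimator, whatever the value of $d$. For fixed $d$, optimizing over $L$ gives $l^*(k,d)=2k-2\sqrt{2(d+1)k}+O(1)$.

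The lower bounds also cover the two optimizations of [5]. Corresponding state sampling is a re-weighting of views. For the non-backtracking walk, the stationary probability of a window is again proportional to a function of its view.

## 5. Approximate Estimation

The graphs in (4) have close concentration vectors, so they leave open whether the blind spots can cause a large error. Just above $k=3d$ they cannot.

**Theorem 8.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $d$. If $k\le3d+\gamma\log_2d$, then $b(G)\le d^{-\gamma}$ for every connected graph $G$ with at least $2k$ nodes.*

In this range, a blind graphlet is nearly a spider with three equal legs. The proof, in Appendix C, shows that every graph contains many more graphlets of other shapes.

After logarithmically many further nodes, the error can be large for every window estimator.

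**Theorem 9.** *Let $0<\varepsilon<1$ and $m=\lceil\log_2(8k/\varepsilon)\rceil$. Suppose that*

*(i) $l=k-d+1$ and $k\ge3d+12m+33$, or*

*(ii) $l\le2k-5\sqrt{k(d+m)}$.*

*Then there are two indistinguishable connected graphs, each with at least $2k$ nodes, whose concentration vectors are at distance at least $1-\varepsilon$.*

The proof is in Appendix D.

***Remarks:*** Every window estimator has bias at least $(1-\varepsilon)/2$ on one of these two graphs. With $\varepsilon=1/d$ and $d$ large, condition (i) holds for all $k\ge3d+\Gamma\log_2d$, where $\Gamma$ is an absolute constant. The logarithmic order in Theorem 8 is therefore optimal. Condition (ii) shows that, for fixed $d$, even a rough approximation needs windows of length $(2-o(1))k$.

## 6. Conclusion

Windows of $k-d+1$ states sample all $k$-node graphlets up to $k=3d$, determine their concentrations up to $k=3d+12$, and approximate them up to $k=3d+\Theta(\log d)$. For other window lengths, the cover length decides which linear statistics can be estimated.

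Our results concern the limits of estimators. We have not analyzed the variance of (3), and we have not determined the constant in the logarithmic term. The lower bounds do not apply to crawlers that query nodes off the walk or compare nodes across distant parts of it.

## Appendix

### A. Proof of Lemma 2

**(a)** If $T$ has at most $d$ nodes, a single set suffices. Otherwise run a depth-first search from the root that explores the next node of $P$ last, and stop when all nodes have been visited. The search never retreats along $P$.

We maintain a final segment $Y$ of the path from the root to the current node. On a descent, we insert the child and drop the top node if $|Y|>d$. On a retreat from $v$, we remove $v$, and if $Y$ becomes empty we insert the parent of $v$. Record $Y$ at the start and after each move that makes an insertion. The records form a track.

A retreat from $v$ needs an insertion only if the parent of $v$ was dropped while the search was at or below $v$. In that case $v$ has height at least $d-1$. There are thus at most $|V(T)|+r$ records. No top node is dropped while only $d$ nodes have been visited, so the first $d$ records together contain exactly $d$ nodes. Replacing them by their union saves $d-1$ records.

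**(b)** Renumber the legs so that their tips are first visited at times $\tau_1\le\dots\le\tau_L$. Consider an index $1<i<L$ with $a_i\ge d$. The set $Y_{\tau_i}$ lies within the last $d$ nodes of leg $i$. Let $Z_i$ consist of the other $a_i-d+1$ nodes of that leg, including the center.

The union of the track over $[\tau_{i-1},\tau_i]$ is connected and contains two tips, so it contains $Z_i$. The same holds over $[\tau_i,\tau_{i+1}]$. Each node of $Z_i$ therefore re-enters the track during $(\tau_i,\tau_{i+1}]$. These time intervals are disjoint for different $i$.

In addition, at least $1+\sum_ia_i-d$ nodes enter for the first time after time one. Each of the $l-1$ steps admits at most one entry. The number of forced re-entries is smallest when the $L-2$ middle legs are the shortest ones, which gives the bound. ∎

### B. Proofs of Theorem 6 and Corollary 7

For a partition $a=(a_1\ge\dots\ge a_L)$ of $k-1$ into $L\ge2$ positive parts, define
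$$\phi(a)=k-d+1-L+\sum_{i\ge3}(a_i-d)^+ .$$
Let $M=\max\{k-d,\max_a\phi(a)\}$. We first show that $\max_H\lambda_d(H)=M$.

**Upper bound.** If $H$ has a Hamilton path, a window of length $k-d$ slides along its first $k-1$ nodes and covers $H$.

Otherwise, take a spanning tree $T$ with the fewest leaves, say $L\ge3$. Its leaves are pairwise nonadjacent in $H$. Indeed, an edge between two leaves would close a cycle through a node of tree degree at least three. Exchanging it for a cycle edge at that node would reduce the number of leaves. It is therefore enough to visit the $k-L$ internal nodes of $T$.

Let $P$ be a longest path of $T$, of length $D$, and root $T$ at an end of $P$. Put $a_1=\lceil D/2\rceil$ and $a_2=\lfloor D/2\rfloor$. Join each internal node outside $P$ to one child of maximum height. This splits the nodes outside $P$ into $L-2$ descending paths, with $a_3\ge\dots\ge a_L$ nodes. Since $P$ is longest, $a_3\le a_2$, so $a$ is a partition of $k-1$.

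Exactly $\sum_{i\ge3}(a_i-d)^+$ nodes outside $P$ have height at least $d$. These are the nodes outside $P$ that have height at least $d-1$ once the leaves are deleted. Lemma 2(a), applied to the tree of internal nodes, and Lemma 1 give $\lambda_d(H)\le\max\{1,\phi(a)\}\le M$.

**Lower bound.** A window that covers the $k$-clique visits at least $k-1$ nodes, so its length is at least $k-d$. This settles the case $M=k-d$.

Suppose that $M>k-d$, and let $a$ maximize $\phi$. Partitions into two parts have $\phi=k-d-1$, so $L\ge3$. Every part exceeds $d$, since otherwise merging $a_L$ into $a_1$ would increase $\phi$.

Take a window that covers $S(a_1,\dots,a_L)$ and contract the last edge of each leg. The result is a track that visits all tips of $S(a_1-1,\dots,a_L-1)$. By Lemma 2(b), its length is at least $\phi(a)=M$.

**The formula.** Replacing $(a_i-d)^+$ by $a_i-d$ turns $\phi(a)$ into
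$$2k+d-(d+1)L-a_1-a_2.$$
This expression never exceeds $\phi(a)$, and equality holds when all parts exceed $d$. We may thus use it, with $L\ge3$, to compute $M$.

Write $k-1=qL+r$ with $0\le r<L$. If $a_2>q$, then $a_1+a_2\ge2q+2$. Otherwise $a_1+a_2\ge k-1-(L-2)q=2q+r$. The balanced partition attains
$$2q+\min\{r,2\}=\Big\lceil\frac{k-1}L\Big\rceil+\Big\lceil\frac{k-2}L\Big\rceil .$$
Hence $M=l^*(k,d)$.

**Proof of Theorem 6.** If $l\ge M$, then (3) applies to every type. If $l<M$, the lower bound supplies a type $H$ with $\lambda_d(H)>l$ that is not a path. The indistinguishable graphs in (4) have different values of $N_H$ and the same positive number of $k$-node paths. By (1), the ratio of these two counts is a function of the concentration vector. Therefore $c(G_0)\ne c(G_1)$. ∎

**Proof of Corollary 7.** If $k\ge3d+13$, the partition $(k-2d-9,\,d+4,\,d+4)$ has $\phi=k-d+2$.

Conversely, suppose that $M\ge k-d+2$. A maximizing partition has $L\ge3$ parts, all larger than $d$, and $\sum_{i\ge3}(a_i-d)\ge L+1$. Since $a_1\ge a_2\ge a_3$,
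$$k-1\ge Ld+L+1+2\Big\lceil\frac{L+1}{L-2}\Big\rceil .$$
The right side equals $3d+12$ for $L=3$, equals $4d+11$ for $L=4$, and is at least $5d+10$ for $L\ge5$. In each case $k\ge3d+13$. ∎

### C. Proof of Theorem 8

By Theorem 3, we may assume that $t=k-3d\ge1$. Put $h=\lfloor(\log_2d)/500\rfloor$. By taking $\gamma$ small, we can make $t/h$ as small as we like. In particular, we assume $20t\le h/10$.

We write $\theta$ for any factor that, for each fixed $\delta>0$, is at most $2^{\delta h}$ once $\gamma$ is small enough and $d$ is large enough. Examples are $h^{O(1)}$, $2^{O(t)}$ and $\sum_{i\le2t}\binom{2h}{i}$. All implicit constants are absolute.

A *blind set* is a connected $k$-set that induces a blind type. For a node set $S$, let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$. We describe the shape of blind sets and then count them in two groups, according to $|\partial S|$.

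**Step 1: The shape of a blind set.** Let $H=G[S]$ be blind. For every path of $H$, some node is at distance $d$ from it. In particular, every path misses at least $d$ nodes. Applying this to a longest path of a spanning tree shows that every spanning tree contains $S(d,d,d)$.

Choose a path with $2d+1$ nodes and a node $x$ at distance $d$ from it. At most $d+t-1$ nodes are within distance $d-1$ of $x$. A breadth-first tree rooted at $x$ contains $S(d,d,d)$, say with its center at depth $s$. At least two legs descend from this center, so each depth from $s+1$ to $s+d$ has at least two nodes. Hence $d-1-s\le t-1$, and some node is at distance $s+d\ge2d-t$ from $x$.

Let $P$ be a shortest path of length at least $2d-t$. Let $P'$ be a path of length $d$ from a node $z\in P$ to a node at distance $d$ from $P$. We fix one such choice for each blind set. We call $Q=P\cup P'$ its *skeleton* and $z$ its *center*, and we regard $P'$ as the third leg.

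Fewer than $2t$ nodes of $S$ lie outside $Q$. Any two legs form a path, which misses at least $d$ nodes, so each leg has length at least $d-2t$. Consequently all leg lengths are $d+O(t)$.

For $u,v\in Q$ we have $\mathrm{dist}_Q(u,v)\le3\,\mathrm{dist}_H(u,v)$. This is clear when both nodes lie on $P$ or both lie on $P'$. For $u\in P'$ and $v\in P$, it follows from $\mathrm{dist}_H(u,z)\le\mathrm{dist}_H(u,v)$ and the triangle inequality.

For each component $J$ of $H-V(Q)$, mark the smallest subtree of $Q$ that contains the neighbors of $J$. This subtree has diameter at most $6|J|$ and at most three leaves, so it has at most $9|J|$ edges. Any edge of $H$ between nodes of $Q$ that is not in $Q$ joins the neighbor of $z$ on $P'$ to a node of $P$ within distance two of $z$. Mark also the five-edge subtree that contains these nodes. We obtain three facts.

- At most $18t$ edges of $Q$ are marked.
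- Every unmarked edge of $Q$ is a bridge of $H$.
- The graph $H$ has maximum degree $O(t)$ and has $O(t)$ nodes of degree at least three.

The last fact holds because both ends of any edge outside $Q$ lie outside $Q$ or in marked subtrees.

**Step 2: Counting skeletons.** The *base* of a skeleton consists of its center and the center's three neighbors on the legs, in order. We use the following bound for skeletons, and also for skeletons with a shortened leg.

*Fix a base and three leg lengths. In any induced subgraph of $G$, at most $2^q$ such skeletons $Q$ have at most $q$ neighbors outside $Q$.*

To prove this, declare the center and all its neighbors *seen*, and grow the three legs in order. At each step, the candidates are the unseen neighbors of the current end. We choose one uniformly at random and declare all of them seen.

By the description in Step 1 of the edges between nodes of $Q$, the correct next node is always a candidate. Let $n_r$ be the number of candidates at step $r$. The candidate sets are disjoint and the rejected candidates lie outside $Q$, so $\sum_r(n_r-1)\le q$. Thus $Q$ is produced with probability $\prod_r n_r^{-1}\ge2^{-q}$, which proves the bound.

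**Step 3: Blind sets with $|\partial S|\le100h$.** Fix a node $z$ that is the center of such a set. Its degree in $G$ is $O(h)$, so there are $h^{O(1)}$ choices for the base and the leg lengths. Step 2 then leaves at most $2^{100h+2t}$ skeletons.

Given the skeleton, we recover $S$ by repeatedly asking whether the first undecided neighbor of the current set belongs to $S$. This takes at most $100h+2t$ questions. The number of these sets with center $z$ is therefore at most $\theta\,4^{100h}\le d^{1/2}$.

Next we show that $z$ lies in at least $d^2/4$ connected $k$-sets. Take one blind set $S$ with center $z$, and a spanning tree of $G[S]$ that contains its skeleton. Since $G$ has at least $2k$ nodes, we can extend this tree by $k$ new nodes. Root it at $z$. Of the three branches that contain the legs, some two contain at most $2k/3$ new nodes in total. At least $d$ new nodes lie outside these two branches.

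For integers $0\le y_1,y_2\le d/2$, remove $y_1$ and $y_2$ nodes of $S$ from the two branches, deepest first. Then add $y_1+y_2$ new nodes from outside these branches, shallowest first. The resulting $k$-sets are connected, contain $z$, and are distinct.

Each connected $k$-set has $k$ nodes, so there are at most $4kC^k/d^2$ centers. The blind sets with $|\partial S|\le100h$ thus have total concentration $O(d^{-1/2})$.

**Step 4: Blind sets with $|\partial S|>100h$.** On each leg, choose an unmarked edge with between $h$ and $h+18t$ skeleton nodes beyond it. These three bridges cut off three disjoint ends of $S$. A node of $\partial S$ is *private* to an end if all its neighbors in $S$ lie in that end.

Choose an end $Z$ with at most $|\partial S|/3$ private nodes, and call $K=S\setminus Z$ the *core* of $S$. Put
$$j=|Z|\in[h,\,h+20t],\qquad p=|\partial K|-1 .$$
Both numbers are determined by $K$. The set $\partial K$ consists of one node $y\in Z$ and the nodes of $\partial S$ that are not private to $Z$. Hence $p\ge\frac23|\partial S|\ge60j$, and $Z$ has at most $p/2$ private nodes.

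*The number of blind sets with a given core.* Fix $K$ and one of the $p+1$ choices of $y$. Split $Z\setminus\{y\}$ into layers by distance from $y$ in $G[Z]$, and let their sizes be $s_1,s_2,\dots$. Each leg is a shortest path in $H$, so
$$\sum_rs_r=j-1,\qquad \sum_r(s_r-1)\le2t.$$
There are $\theta$ such sequences. Fix one of them.

Layer $r$ is a subset of the following $n_r$ candidates: the neighbors of layer $r-1$ that lie outside $K\cup\partial K$ and were not candidates earlier. Every candidate lies in $Z$ or is private to $Z$. Thus $\sum_rn_r\le j+p/2\le0.52p$. Using $s!\ge s^se^{1-s}$ and the inequality of arithmetic and geometric means, we get
$$\prod_r\binom{n_r}{s_r}\le e^{2t}\prod_r\Big(\frac{n_r}{s_r}\Big)^{s_r}\le e^{2t}\Big(\frac{0.52p}{j-1}\Big)^{j-1}.$$
Choosing each layer uniformly at random, as in Step 2, shows that the right side bounds the number of possible sets $Z$. On the other hand,
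$$\binom{p+1}{j}\ge\frac{p+1}{j}\cdot\frac{(0.98p)^{j-1}}{(j-1)!}\ge\frac{p+1}{ej^2}\Big(\frac{0.98\,e\,p}{j-1}\Big)^{j-1}.$$
Since $0.98e/0.52>5$, at most $\theta\,5^{-h}\binom{p+1}{j}$ blind sets have core $K$.

Adding any $j$ nodes of $\partial K$ to $K$ gives a connected $k$-set. The total number of blind sets in this step is therefore at most
$$\theta\,5^{-h}\cdot\#\{(K,S'):\ K\text{ is a core and }S'\supseteq K\text{ is a connected }k\text{-set}\}.\tag{5}$$

*The number of cores in a given set $S'$.* For each core, fix one blind set that produces it. The core inherits a center and a shortened skeleton. By Step 1, every node that belongs to a core in $S'$ has degree $O(h)$ in $G[S']$.

Fix one core $K_0\subseteq S'$. The center of any core $K\subseteq S'$ has three neighbors in $K$. So it lies outside $K_0$, or has degree at least three in $G[K_0]$, or is adjacent to a node of $K\setminus K_0$. In the last case, that neighbor is one of the $O(h)$ nodes of $S'\setminus K_0$ and has degree $O(h)$ in $G[S']$. This leaves $O(h^2)$ possible centers, and hence $h^{O(1)}$ choices for the base and the leg lengths.

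The shortened skeleton omits at most $h+22t$ nodes of $S'$. By Step 2, applied in $G[S']$, there are at most $2^{h+22t}$ choices for it. There are at most $2^{h+22t}$ choices for the rest of the core. Hence $S'$ contains at most $\theta\,4^h$ cores, and (5) is at most $\theta\,(4/5)^hC^k$.

Together, Steps 3 and 4 give
$$b(G)\le O(d^{-1/2})+\theta\,(4/5)^h .$$
This is at most $d^{-\gamma}$ when $\gamma$ is small and $d$ is large. ∎

### D. Proof of Theorem 9

**Choice of parameters.** For an integer $L\ge3$, put
$$a=\lfloor(k-1)/L\rfloor-m-2\ \ge\ k/L-m-3 .$$
We choose $L$ so that
$$l\le(L-1)(2a-d+1).\tag{6}$$
Note that (6) implies $a\ge1$ and $l\le2k$.

In case (i), take $L=3$. Then $4a\ge4k/3-4m-12\ge k+d-1$, which is (6).

In case (ii), take $L=\lceil\sqrt{k/(d+m)}\,\rceil$. Since $l\ge1$, the assumption forces $L\ge3$. As $m\ge5$, the right side of (6) is at least
$$2k-2k/L-3(L-1)(d+m)\ \ge\ 2k-5\sqrt{k(d+m)} .$$

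**Construction.** Start with a spider that has $L$ legs of length $a+2$, and call its tips *hubs*. Attach $m$ leaves to each hub. On each leg, add a *chord* from the node at depth $a$ to the hub. The resulting graph $B$ has at most $k$ nodes. Apply the construction of Section 4.2, with $F$ the set of chords and with $U$ containing only the center. Each of $G_0$ and $G_1$ has at least four tethers, and so more than $2k$ nodes.

Suppose that a track in $B$ touches every chord. On each leg, contract everything beyond depth $a$ into the node at depth $a$. By Lemma 2(b), the length of the track is at least
$$La-d+2+(L-2)(a-d+1)=(L-1)(2a-d+1)+1>l .$$
By Lemma 5, $G_0$ and $G_1$ are indistinguishable.

**Typical graphlets.** Call a connected $k$-set *complete* if it contains every hub of some block and at least two leaves at each of these hubs.

A connected $k$-set that meets a block must contain its center. Such a set is specified by choosing independently, in each leg with its leaves, a possibly empty set connected to the center. The remaining nodes form an initial segment of the tether. In one leg, $a+2$ choices omit the hub. At least $2^m$ choices contain it, and among these all subsets of the leaves are equally frequent. The fraction of incomplete sets among those that meet the block is therefore at most
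$$L\cdot\frac{(a+2)+(m+1)}{2^m}\le\frac{2k}{2^m}\le\frac\varepsilon4 .$$

Now consider the connected $k$-sets that avoid all blocks. Each block accounts for one free end of a tether and at most two paths of length $\Lambda\le4k$. There are thus at most $k^2+2\Lambda\le4k^2$ such sets per block. At least $2^{3m}$ sets meet each block, so the sets that avoid all blocks have concentration at most $\varepsilon/4$. In both graphs, the complete sets have concentration at least $1-\varepsilon/2$.

**Separation.** In the graph induced by a complete set, the hubs are exactly the nodes with at least two neighbors of degree one. A hub is at distance $a+1$ from the center if its chord is present, and at distance $a+2$ otherwise. For the block $B-A$, the pairwise distances between the hubs therefore sum to
$$(L-1)\big(L(a+1)+|A|\big).$$
The isomorphism type of a complete set thus determines $|A|$, which is even in $G_0$ and odd in $G_1$. The types of the complete sets of $G_0$ have total concentration at least $1-\varepsilon/2$ in $G_0$ and at most $\varepsilon/2$ in $G_1$. The distance between $c(G_0)$ and $c(G_1)$ is at least $1-\varepsilon$. ∎
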